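\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{remark}{Remark}

\newcommand{\fW}{\tilde W}
\newcommand{\fS}{\tilde S}
\newcommand{\cN}{\mathcal N}
\newcommand{\F}{\mathbb F}
\newcommand{\Lbal}{\Lambda_{\mathsf{bal}}}
\newcommand{\Lold}{L_{\mathsf{prev}}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\title{The Exact Node-Removal Rebalancing Load\\ of Cyclic Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cyclic database divides a file into $K$ segments of $T$ bits and stores each segment on $r$ consecutive nodes of a ring of $K$ nodes. When one node is removed, the survivors broadcast messages in order to form a cyclic database on $K-1$ nodes. Vaishya, Chandramouli, Kale and Krishnan gave coded schemes and lower bounds for this task, but left the optimal load open.

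We determine the minimum number of transmitted bits exactly, for uncoded storage and one round of zero-error communication. The result covers every $2\le r\le K-1$ and every $T$ divisible by $K-1$, a condition that a cyclic target requires. In units of $T$, and before rounding up to a whole bit, the optimal load is $\frac r2+\frac{K-r}{2(K-1)}$ for $4\le r\le K/2$ and $\frac{K-r+1}{2}$ for $K/2<r\le K-3$. The remaining values of $r$ also have closed forms. Our schemes use only XORs, and our converse allows nonlinear messages. The gain over the earlier schemes approaches a factor of $4$ in the high-replication regime. There our schemes also show that the earlier lower bound is incorrect. Finally, we find the exact minimum when the initial database is cyclic and the target may be any balanced database.
\end{abstract}

\section{Introduction}

A replicated database is \emph{$r$-balanced} if every bit has $r$ copies and all nodes hold equally many bits. The loss of a node leaves some bits with only $r-1$ copies, and the survivors must exchange data to restore the balance. Krishnan, Lalitha and Natarajan \cite{KLN} formulated this \emph{rebalancing} problem for a broadcast link. They proved that at least a fraction $1/(r-1)$ of the lost node's storage must be transmitted. They attained this bound with a placement that cuts the file into a very large number of pieces. Random placements were studied in \cite{SK}.

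Vaishya, Chandramouli, Kale and Krishnan \cite{VCKK} considered the much simpler \emph{cyclic} placement, which has only $K$ segments on $K$ nodes. For $3\le r\le K-1$, their schemes turn a cyclic database on $K$ nodes into one on $K-1$ nodes with load
\begin{equation}\label{eq:old}
\Lold=\min\left(\frac{2r(K-r)}{K-1},\ \frac r2+\frac{K-r+\ceil{r(r-2)/2}}{2(K-1)}\right),
\end{equation}
measured in segments. Their main theorem also states that this load is within a factor of at most $2$ of the optimum, and it gives an optimal scheme for node addition. To our knowledge, \eqref{eq:old} is the best load obtained so far for node removal.

In this work we find the optimal node-removal load for all $K$ and $r$. It equals $\frac12\min(r,K-r)+O(1)$, and it is strictly below \eqref{eq:old} for every $r\ge4$. For $4\le r\le K/2$ it coincides with the lower bound of \cite[Theorem~2]{VCKK}, which we show to be achievable. For $(K+1)/2<r\le K-3$ it is smaller than the lower bound $r(K-r)/(K-1)$ stated in \cite[Theorem~3]{VCKK}. That bound is therefore incorrect, and we replace it with a tight one.

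The paper is arranged as follows. Section~\ref{sec:model} gives the model and the main result, Theorem~\ref{thm:main}. Section~\ref{sec:ach} constructs the schemes, one for low and one for high replication. Section~\ref{sec:conv} proves the matching lower bounds, with no assumption on which bits the survivors request. Section~\ref{sec:comp} compares the results with those of \cite{VCKK} and locates the error in the earlier converse. Section~\ref{sec:concl} lists open questions.

\textit{Notation:} For integers $a,b$, we write $[a,b]=\{a,\dots,b\}$, which is empty if $b<a$. Also, $(a,b]=[a+1,b]$ and $[b]=[1,b]$. The length of a binary string $X$ is $|X|$. Concatenation is written $X|Y$ and bitwise XOR is written $X\oplus Y$.

\subsection{Relationship to Index Coding and Data Exchange}

Once the target is fixed, rebalancing is an index coding problem \cite{BK} in which the receivers are also the senders. Porter and Wootters \cite{PW} call this embedded index coding. They show that a centralized linear code can be simulated at twice its length. Sasi, Aggarwal and Rajan \cite{SAR} construct embedded codes for cyclic side information. In these works the demands are given, whereas we must optimize over them.

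Several of our ingredients have earlier sources. The split, transmit and merge framework, and the XOR of pieces of two adjacent segments, come from \cite{VCKK}. Coding such aligned sums a second time follows the interference alignment approach of Maleki, Cadambe and Jafar \cite{MCJ}. Our second layer is an instance of cooperative data exchange \cite{RSS,CW}, which is usually solved over a large field. We solve it over $\F_2$ with a matrix whose adjacent columns are independent, a property used by Vaddi and Rajan \cite{VR} for centralized index codes. We also have to ensure that each parity can be computed by a single node.

Our converse uses the acyclic subgraph bound \cite{BBJK,NTZ}. Adding two such bounds, taken in opposite directions around the ring, is an idea from \cite{VCKK}. Averaging over orderings of the nodes is standard in coded caching \cite{WTP}.

\section{Optimal Rebalancing for Cyclic Databases}\label{sec:model}

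We use the model of \cite{KLN,VCKK}. Let $2\le r\le K-1$. The file consists of segments $W_1,\dots,W_K$ of $T$ bits each. In the initial \emph{cyclic database}, $W_i$ is stored on the nodes $i,i+1,\dots,i+r-1$, taken modulo $K$. By rotational symmetry we may assume that node $K$ is removed. Throughout, we put
\[
n=K-1,\qquad s=K-r,\qquad \tau=T/n,\qquad T'=T+\tau=KT/n .
\]
Thus $r+s=n+1$, and the survivors are the nodes in $[n]$. For a bit $w$ of the file, $S(w)$ is the set of survivors that store it initially.

\begin{definition}[Targets]
A \emph{target} assigns a set $\fS(w)\subseteq[n]$ to every bit $w$. It is \emph{balanced} if $|\fS(w)|=r$ for all $w$ and each survivor is assigned $rT'$ bits. It is \emph{cyclic} if the bits can be partitioned into segments $\fW_1,\dots,\fW_n$ of size $T'$, and the survivors arranged on a circle, so that $\fW_j$ is assigned to the arc of $r$ consecutive nodes starting at the $j$th node.
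\end{definition}

A cyclic target is balanced. Since $\gcd(K,n)=1$, one exists only if $n$ divides $T$. The cyclic targets that we construct keep the natural order $1,\dots,n$, as in \cite{VCKK}. Our lower bounds allow any order.

\begin{definition}[Rebalancing scheme]
A scheme consists of a target, chosen independently of the file's contents, together with encoders and decoders. Each survivor $k$ broadcasts a binary string $X_k$ of fixed length, which is an arbitrary function of its initial storage. For every file, each survivor must recover the bits assigned to it from its initial storage and the broadcasts. The scheme transmits $M=\sum_{k\in[n]}|X_k|$ bits, and its \emph{load} is $M/T$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $2\le r\le K-1$ and let $T$ be a multiple of $K-1$. Define
\begin{equation}\label{eq:main}
\Lambda=\begin{cases}
2, & \text{if } r\le 3 \text{ and } r\le K/2,\\[3pt]
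\dfrac r2+\dfrac{K-r}{2(K-1)}, & \text{if } 4\le r\le K/2,\\[9pt]
\dfrac{K-r+1}{2}, & \text{if } K/2<r\le K-3,\\[9pt]
\dfrac32+\dfrac{\floor{(K-1)/2}}{(K-1)(K-4)}, & \text{if } K/2<r=K-2,\\[9pt]
\dfrac{K-1}{K-2}, & \text{if } r=K-1.
\end{cases}
\end{equation}
For the removal of one node from the cyclic database, the following hold.
\begin{enumerate}
\item The minimum number of bits transmitted by a scheme with a cyclic target is $\ceil{\Lambda T}$.
\item The minimum over all balanced targets is $\ceil{\Lbal T}$, where
\[
\Lbal=\frac r2+\frac{\max(r,\,K-2r+1)}{2(K-1)}\quad\text{if }4\le r\le K/2,
\]
and $\Lbal=\Lambda$ otherwise.
\item Both minima are attained by schemes in which every transmitted bit is an XOR of stored bits and only bits of the removed node change location.
\end{enumerate}
\end{theorem}

\begin{remark}[File size]
The main theorem of \cite{VCKK} assumes that $2(K^2-1)$ divides $T$. Theorem~\ref{thm:main} covers all such $T$. Our schemes can therefore be used together with the optimal node-addition scheme of \cite{VCKK}, at the same cubic file size. The ceilings have no effect when $2(K-1)$ divides $T$ and $r\le K-3$.
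\end{remark}

\begin{remark}[Cost of a cyclic target]
For $4\le r\le K/2$ we have $\Lambda-\Lbal=\frac{\min(r-1,K-2r)}{2(K-1)}<\frac16$, and otherwise the difference is zero. The gap from the load $r/(r-1)$ of \cite{KLN} is thus caused, up to this small term, by the initial placement alone.
\end{remark}

Section~\ref{sec:ach} proves the upper bounds and part 3), and Section~\ref{sec:conv} proves the lower bounds. We call the $r$ segments of the removed node \emph{damaged} and denote them by
\[
A_i=W_{s+i},\qquad i\in[r].
\]
Let $\fS_j$ be the arc of $r$ survivors that starts at node $j$ in the natural order. The following facts are immediate from the placement.

\begin{observation}\label{obs}\leavevmode
\begin{enumerate}
\item[(a)] The survivors that store $A_i$ are $[1,i-1]\cup[s+i,n]$, and those that lack it are $H_i=[i,i+s-1]$. A balanced target assigns each bit of $A_i$ to at least one node of $H_i$.
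\item[(b)] For $j\in[s]$, the arc $\fS_j=[j,j+r-1]$ is the set of nodes that store $W_j$. For $j\in[r-1]$, the arc $\fS_{s+j}=[1,j]\cup[s+j,n]$ is the set of survivors that store at least one of $A_j$ and $A_{j+1}$.
\item[(c)] If $r\le K/2$, then $\cN=[r,s]$ is nonempty. It lies in every $H_i$ and is disjoint from every $\fS_{s+j}$, $j\in[r-1]$.
\end{enumerate}
\end{observation}

\section{Proof of Theorem~\ref{thm:main}: Rebalancing Schemes}\label{sec:ach}

We first explain the construction and give two examples. We then state the algorithm, verify it, and count its transmissions.

\subsection{Intuition for the Schemes}

Cut each damaged segment into two nearly equal pieces, $A_i=P_i|Q_i$, and form the blocks
\begin{equation}\label{eq:C}
C_0=P_1,\qquad C_j=Q_j\oplus P_{j+1}\quad(j\in[r-1]),\qquad C_r=Q_r .
\end{equation}
Let $C=C_0|C_1|\cdots|C_r$. By Observation~\ref{obs}(b), every node of $\fS_{s+j}$ obtains both $Q_j$ and $P_{j+1}$ from $C_j$. This supplies most of $\fW_{s+j}$, while $W_j$ supplies most of $\fW_j$ for $j\in[s]$. We call the bits of $P_1$ and $Q_r$ \emph{spare}. They appear uncoded in $C$, so they can fill the space left in any target segment. Hence it suffices that every survivor learns $C$. In contrast to \cite{VCKK}, no piece has to be padded.

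When $r>K/2$, each node can already compute all but at most $s+1$ consecutive blocks of $C$. A second layer of coding then conveys $C$ at the cost of about $s+1$ blocks. When $r\le K/2$, the nodes of $\cN$ know nothing about $C$. The saving then comes from the spare bits that are not destined for $\cN$, which can be coded in pairs.

\subsection{Examples}\label{sub:ex}

\textbf{High replication.} Let $K=8$ and $r=5$, and let $14$ divide $T$. Split $A_1,\dots,A_5$ into halves. Node $7$ stores $A_1,\dots,A_4$ and node $1$ stores $A_2,\dots,A_5$. They broadcast
\[
\text{node }7:\ \ C_0\oplus C_2,\ \ C_1\oplus C_3;\qquad\qquad
\text{node }1:\ \ C_2\oplus C_4,\ \ C_3\oplus C_5 .
\]
Node $k$ can compute $C_j$ unless $k-3\le j\le k$. It therefore knows a block of even index and a block of odd index, and it recovers all six blocks. Now cut $P_1|Q_5$ into seven equal parts $F_1,\dots,F_7$. Set $\fW_j=W_j|F_j$ for $j\in[3]$ and $\fW_{3+j}=Q_j|P_{j+1}|F_{3+j}$ for $j\in[4]$. This is a cyclic target, reached with load $2$. Formula \eqref{eq:old} gives $23/7$.

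\textbf{Low replication.} Let $K=9$, $r=4$ and $T=16$, so that $T'=18$. The five blocks have $8$ bits each, so sending $C$ would cost $40$ bits. Omit the first three bits of each of $C_0,C_2,C_4$. Instead, node $8$ sends the first three bits of $P_1\oplus P_3$, and node $1$ sends the first three bits of $Q_2\oplus Q_4$. The six file bits in the first group become known on $\fS_6\cup\fS_7$, and the six in the second group on $\fS_7\cup\fS_8$.

Form $\fW_6$ from $Q_1|P_2$ and two bits of the first group. Form $\fW_8$ from $Q_3|P_4$ and two bits of the second group. The other eight bits join the last five bits of each of $Q_2$ and $P_3$ to form $\fW_7$. The ten spare bits that were sent uncoded complete $\fW_1,\dots,\fW_5$. The load is $37/16$, while \eqref{eq:old} gives $41/16$.

\subsection{The Rebalancing Algorithm}

The second layer of coding is given by the next lemma, which is proved in the Appendix.

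\begin{lemma}\label{lem:ex}
Let $M$ be a positive integer. Suppose that each node knows all bits of a binary string outside an interval of at most $M$ positions, called its \emph{window}. Suppose that $p$ of the nodes, the \emph{senders}, have windows $J_t=(\ell_t,h_t]$, $t\in[p]$, with $h_1\le\dots\le h_p$ and
\[
\text{(i)}\ \ h_{t+1}-\ell_t\ge M\ \text{ for } t\in[p-1],\qquad\qquad
\text{(ii)}\ \ \sum_{t=1}^p|J_t|\le(p-1)M .
\]
Then the senders can broadcast $M$ bits in total from which every node recovers the string. Each broadcast bit is an XOR of bits outside its sender's window.
\end{lemma}

The case $r=K-1$ follows at once. Here every survivor must learn the whole file, and node $k$ lacks only $A_k$. Apply the lemma to $A_1|\cdots|A_n$, with all $n$ nodes as senders and $M=\ceil{nT/(n-1)}=\ceil{\Lambda T}$. Its hypotheses hold because $T\le M\le2T$ and $nT\le(n-1)M$. Apart from rounding, this case is the data exchange protocol of \cite{KLN}. For the rest of this section, let $s\ge2$.

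\smallskip
\emph{Step 1: Splitting.} Put
\[
\gamma_0=\begin{cases}\ceil{n/2}\,\tau,&\text{if } s=2\text{ and } r>K/2,\\ \ceil{T/2},&\text{otherwise,}\end{cases}
\qquad\qquad \gamma_i=T-\gamma_{i-1}\quad(i\in[r]).
\]
In both cases $2\gamma_j\le T'$ for all $j$. Split $A_i=P_i|Q_i$ with $|P_i|=\gamma_{i-1}$ and $|Q_i|=\gamma_i$. Define the blocks by \eqref{eq:C}, so that $|C_j|=\gamma_j$. The number of spare bits is $\sigma=\gamma_0+\gamma_r$. Summing $\gamma_{i-1}+\gamma_i=T$ over $i\in[r]$ gives
\begin{equation}\label{eq:len}
2\sum_{j=1}^{r-1}\gamma_j=rT-\sigma,\qquad |C|=\frac{rT+\sigma}{2}.
\end{equation}

\emph{Step 2: Planning.} A \emph{plan} is a list of $\sigma$ subsets of $[n]$, each of size $r$. Its \emph{planned target} puts $W_j$ on $\fS_j$ for $j\in[s]$, puts $Q_j|P_{j+1}$ on $\fS_{s+j}$ for $j\in[r-1]$, and puts one spare bit on each set in the list.

The \emph{cyclic plan} lists $\tau$ copies of $\fS_j$ for each $j\in[s]$, and $T'-2\gamma_j$ copies of $\fS_{s+j}$ for each $j\in[r-1]$. By \eqref{eq:len}, it has $s\tau+(r-1)T'-rT+\sigma=\sigma$ entries. Its planned target has $T'$ bits on every arc, and so is cyclic. We use this plan in all cases but one.

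The exception is part 2) of the theorem with $4\le r\le K/2$. Let $u=\max(r,s-r+1)$, which is at most $s$. For $j\in[s-u]$ we have $j\le r-1<u$, so the index pairs $\{j,j+u\}\subseteq[s]$ are disjoint. The arcs $\fS_j$ and $\fS_{j+u}$ are disjoint because $u\ge r$. Their union contains the $r$-set
\[
E_j=[j,r-1]\cup[s+1,s+j],
\]
because $j+u\le s$ and $u+r-1\ge s$. The \emph{modified plan} replaces the $\tau$ copies of the pair $\fS_j,\fS_{j+u}$ by $\tau$ copies of the pair $E_j,\ (\fS_j\cup\fS_{j+u})\setminus E_j$, for each $j\in[s-u]$. Every node occurs in as many entries as before, so the planned target is balanced.

For $4\le r\le K/2$, put
\begin{equation}\label{eq:f}
f=s\tau\ \text{ for the cyclic plan},\qquad f=u\tau\ \text{ for the modified plan}.
\end{equation}
At most $f$ entries of the plan meet $\cN$, since the sets $\fS_{s+j}$ and $E_j$ avoid $\cN$.

\smallskip
\emph{Step 3: Transmission.} We use Scheme H if $r>K/2$ and Scheme L if $r\le K/2$.

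\textbf{Scheme H.} Apply Lemma~\ref{lem:ex} to the string $C$ with $M=\ceil{\Lambda T}$. The senders are $\{1,n\}$ if $s\ge3$, and $\{1\}\cup[3,n-2]\cup\{n\}$ if $s=2$.

\textbf{Scheme L.} If $r=2$, node $n$ broadcasts $A_1$ and node $1$ broadcasts $A_2$. If $r\ge3$, node $n$ broadcasts $C_0,C_1$ and node $1$ broadcasts $C_2,\dots,C_r$, with the following change when $r\ge4$.

Let $e=\floor{(\sigma-f)/2}$. For $t\in[e]$, let $x_t,y_t,x'_t,y'_t$ be the $t$th bits of $P_1,Q_2,P_3,Q_r$, respectively. The $t$th bits of $C_0,C_2,C_r$ are $x_t$, $y_t\oplus x'_t$ and $y'_t$. These three bits are not sent. In their place, node $n$ sends $x_t\oplus x'_t$ and node $1$ sends $y_t\oplus y'_t$.

\smallskip
\emph{Step 4: Merging.} All bits are stored according to the planned target, except for the $4e$ bits just named in Scheme L. These form the $2e$ pairs $(x_t,y_t)$ and $(x'_t,y'_t)$. Each pair consists of one spare bit and one bit planned for
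\[
B=\fS_{s+2}=\{1,2\}\cup[s+2,n].
\]
Match the spare bits with the entries of the plan so that the spare bits in these pairs receive entries that avoid $\cN$. A pair $(x,y)$ whose spare bit received the entry $E$ is stored as follows.
\begin{itemize}
\item If $s+1\notin E$, store $x$ on $B$ and $y$ on $E$.
\item If $s+1\in E$, choose $b\in B\setminus E$. Store $x$ on $(B\setminus\{b\})\cup\{s+1\}$ and $y$ on $(E\setminus\{s+1\})\cup\{b\}$.
\end{itemize}
Finally, each node discards whatever is not assigned to it.

\subsection{Correctness of the Algorithm}

\subsubsection{Scheme H}
A node that knows $C$ can obtain its share of the planned target, by Observation~\ref{obs}(b). So we only need to verify the hypotheses of Lemma~\ref{lem:ex}.

Node $k$ lacks $A_i$ exactly when $k-s+1\le i\le k$, and $C_j$ depends only on $A_j$ and $A_{j+1}$. We can thus take the window of node $k$ to consist of the blocks
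\[
C_j,\qquad j\in[k-s,k]\cap[0,r].
\]
In particular, the windows of nodes $1$ and $n$ are $C_0|C_1$ and $C_{r-1}|C_r$, each of length $T$.

\emph{Suppose $s\ge3$.} Then $M=\ceil{(s+1)T/2}=\gamma_0+\dots+\gamma_s$. The block lengths alternate and $\gamma_0\ge\gamma_1$, so every window has length at most $M$. Condition (i) reads $|C|\ge M$, which holds as $r>s$. Condition (ii) reads $2T\le M$, which holds as $s\ge3$.

\emph{Suppose $s=2$.} Then $n\ge4$, $r=n-1$, $\gamma_1=\floor{n/2}\tau$, and
\begin{equation}\label{eq:s2}
\Lambda T=\frac{3T}{2}+\frac{\floor{n/2}\tau}{n-3}\le2T .
\end{equation}
For $k\in[2,n-1]$, the window of node $k$ has length $T+\gamma_k\le T+\gamma_0$. If $n$ is even, $T+\gamma_0=3T/2$. If $n$ is odd, $T+\gamma_0=3T/2+\tau/2$. In both cases this is at most $\Lambda T$, by \eqref{eq:s2}.

From the start of one sender's window to the end of the next sender's window there are exactly four blocks, of total length $2T\ge M$. This gives (i). There are $p=n-2$ senders. For either parity of $n$, pairing consecutive terms gives $\sum_{k=3}^{n-2}\gamma_k=(n-5)T/2+\gamma_1$. The senders' windows therefore have total length
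\[
(n-2)T+\frac{(n-5)T}{2}+\floor{n/2}\tau=(n-3)\Lambda T\le(p-1)M,
\]
which is (ii).

\subsubsection{Scheme L}
Node $n$ stores $A_1,\dots,A_{r-1}$ and node $1$ stores $A_2,\dots,A_r$. Hence every transmission can be computed by its sender. For $x_t\oplus x'_t$, this uses $r\ge4$. If $r\le3$, every node learns $C$ and we are done.

Let $r\ge4$. We have $1\le f\le s\tau\le\sigma\le T+1$, so $0\le e\le\floor{T/2}$. Thus each of $P_1,Q_2,P_3,Q_r$ has at least $e$ bits. At least $\sigma-f\ge2e$ entries avoid $\cN$, so the matching in Step 4 exists. The node $b$ exists because $|B|=|E|$ and $s+1\in E\setminus B$.

Damaged bits outside the $2e$ pairs are decoded from the transmitted bits of $C$, as before. Consider one of the pairs $(x,y)$.
\begin{itemize}
\item The bit $x$ can be decoded by every node that stores $A_1$ or $A_3$. These nodes form the set $B\cup\{s+1\}$.
\item The bit $y$ can be decoded by every node that stores $A_2$ or $A_r$. These nodes form the set $[1,r-1]\cup[s+2,n]$. This set contains $B$. It also contains $E\setminus\{s+1\}$, since $E$ avoids $\cN$.
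\end{itemize}
So both bits are available wherever Step 4 stores them.

Each of $x$ and $y$ is stored on $r$ nodes. Each node stores as many bits of the pair as it would with one bit on $B$ and one on $E$. Hence the final target is balanced. For the cyclic plan, the only entry that avoids $\cN$ and contains $s+1$ is $E=\fS_{s+1}=\{1\}\cup[s+1,n]$. In that case $b=2$, and Step 4 puts $x$ on $E$ and $y$ on $B$. Thus every pair contributes one bit to the arc $B$ and one to the arc $E$, as planned, and the final target is cyclic.

\subsection{Communication Load}

Scheme H sends $\ceil{\Lambda T}$ bits by construction. Scheme L sends $2T$ bits if $r=2$, and $\gamma_0+\dots+\gamma_3=2T$ bits if $r=3$. If $r\ge4$, it saves one bit for each $t\in[e]$. By \eqref{eq:len} it then sends
\[
|C|-e=\frac{rT+\sigma}{2}-\left\lfloor\frac{\sigma-f}{2}\right\rfloor=\left\lceil\frac{rT+f}{2}\right\rceil
\]
bits. By \eqref{eq:f}, this is $\ceil{\Lambda T}$ for the cyclic plan and $\ceil{\Lbal T}$ for the modified plan. All transmissions are XORs, and $W_1,\dots,W_s$ stay where they are. This proves the upper bounds and part 3) of Theorem~\ref{thm:main}.

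\section{Lower Bounds on the Rebalancing Load}\label{sec:conv}

Fix a scheme with a balanced target that transmits $M$ bits. Since $M$ is an integer, it suffices to prove the lower bounds without the ceilings.

\subsection{An Acyclic Bound for Chains of Node Sets}

\begin{definition}
A set $G\subseteq[n]$ \emph{exposes} a bit $w$ if $G\cap S(w)=\emptyset$ and $G\cap\fS(w)\ne\emptyset$. A chain $G_0\subseteq G_1\subseteq\dots\subseteq G_p$ exposes $w$ if one of its sets does.
\end{definition}

The next lemma is the acyclic bound of \cite{BBJK,NTZ}, in a form that discounts the messages of the nodes in $G_0$.

\begin{lemma}\label{lem:chain}
A chain $G_0\subseteq\dots\subseteq G_p$ exposes at most $M-\sum_{k\in G_0}|X_k|$ bits.
\end{lemma}

\begin{IEEEproof}
Consider only the files in which all unexposed bits are zero. It suffices to show that $(X_k)_{k\notin G_0}$ determines such a file. Suppose that two distinct files give the same value of this tuple. The nodes of $G_0$ store no exposed bit, so all broadcasts agree for the two files.

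Let $t$ be the least index such that $G_t$ exposes a bit $w$ on which the files differ, and take $k\in G_t\cap\fS(w)$. A bit stored at $k$ cannot be exposed by any $G_{t'}$ with $t'\ge t$. By the choice of $t$, the files therefore agree on the storage of $k$. Node $k$ then decodes the same value of $w$ for both files, a contradiction.
\end{IEEEproof}

\subsection{Case 1: $r\le K/2$}

\subsubsection{$r\le3$}
The set $H_i$ exposes all of $A_i$. By Lemma~\ref{lem:chain} with the one-set chain $H_i$, the nodes that store $A_i$ send at least $T$ bits in total. For $i=1$ and $i=r$, these nodes form the disjoint sets $[s+1,n]$ and $[1,r-1]$. Hence $M\ge2T$.

\subsubsection{$r\ge4$}
Fix an ordering of $\cN=[r,s]$, and let $g$ be the number of bits exposed by the chain of its initial segments. This chain ends with $\cN$. Extend it in two ways:
\[
\cdots\subseteq\cN\subseteq[r-1,s]\subseteq\dots\subseteq[1,s]
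\qquad\text{and}\qquad
\cdots\subseteq\cN\subseteq[r,s+1]\subseteq\dots\subseteq[r,n].
\]
Let $w$ be a bit of $A_i$, and take $k\in H_i\cap\fS(w)$. The interval $H_i$ contains both $\cN$ and $k$. So $w$ is exposed by $\cN$ if $k\in\cN$, by $[k,s]$ if $k<r$, and by $[r,k]$ if $k>s$. Thus at least $rT$ bits are exposed by one or both chains, and at least $g$ bits are exposed by both. Adding the two bounds from Lemma~\ref{lem:chain} gives
\begin{equation}\label{eq:two}
2M\ge rT+g .
\end{equation}

\emph{Cyclic targets.} Identify the target's circle with $\mathbb Z_n$. The starting points of the arcs that meet $\cN$ form the set $\cN\cup(\cN-1)\cup\dots\cup(\cN-r+1)$. No nonempty proper subset of $\mathbb Z_n$ is closed under subtracting $1$. Hence each successive shift enlarges this union until it is all of $\mathbb Z_n$, and at least $\min(n,|\cN|+r-1)=s$ arcs meet $\cN$.

These arcs carry at least $sT'$ bits, while the file has only $sT$ undamaged bits. So at least $s\tau$ damaged bits are assigned to a node of $\cN$. The set $\cN$ exposes all of them. Thus $g\ge s\tau$, and \eqref{eq:two} gives $M\ge\Lambda T$.

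\emph{Balanced targets.} For a bit $w$, let $a(w)=|S(w)\cap\cN|$ and $b(w)=|\fS(w)\cap\cN|$. Then $b(w)\le q$, where $q=\min(r,|\cN|)$. The storage of each node grows by $r\tau$ bits, so
\[
\sum_w\bigl(b(w)-a(w)\bigr)=|\cN|\,r\tau .
\]
Order $\cN$ uniformly at random. Suppose $b(w)>a(w)$, and let $c=|(\fS(w)\setminus S(w))\cap\cN|$, so that $c\ge b(w)-a(w)$. An initial segment exposes $w$ whenever the first node of $(S(w)\cup\fS(w))\cap\cN$ lies outside $S(w)$. This event has probability
\[
\frac{c}{a(w)+c}\ \ge\ \frac{b(w)-a(w)}{b(w)}\ \ge\ \frac{b(w)-a(w)}{q}.
\]
When $b(w)\le a(w)$, the last expression is trivially a lower bound on the probability of exposure. Summing over $w$, we find an ordering with
\[
g\ge\frac{|\cN|\,r\tau}{q}=\max(r,K-2r+1)\,\tau .
\]
Now \eqref{eq:two} gives $M\ge\Lbal T$.

\subsection{Case 2: $r>K/2$}

Here $r\ge s+1$. The arguments below apply to every balanced target.

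\subsubsection{$s\ge3$}
We use two chains that start at the adjacent nodes $s$ and $s+1$ and grow away from each other:
\[
\{s\}\subseteq[s-1,s]\subseteq\dots\subseteq[1,s]
\qquad\text{and}\qquad
\{s+1\}\subseteq[s+1,s+2]\subseteq\dots\subseteq[s+1,n].
\]
Let $w$ be a bit of $A_i$ with $i\in[s+1]$, and take $k\in H_i\cap\fS(w)$. If $k\le s$, then $[k,s]\subseteq H_i$ because $i+s-1\ge s$, so the first chain exposes $w$. If $k\ge s+1$, then $[s+1,k]\subseteq H_i$ because $i\le s+1$, so the second chain exposes $w$. Lemma~\ref{lem:chain} gives $2M\ge(s+1)T$, that is, $M\ge\Lambda T$.

\subsubsection{$s=2$}
Now $n\ge4$ and $H_i=\{i,i+1\}$. The one-set chains $H_1$ and $H_{n-1}$ give
\begin{equation}\label{eq:ends}
M-|X_1|-|X_2|\ge T,\qquad M-|X_{n-1}|-|X_n|\ge T .
\end{equation}
A node $k\in[3,n-2]$ lacks only $A_{k-1}$ and $A_k$. Suppose that the target assigns to it $\alpha_k$ bits of $A_k$ and $\beta_k$ bits of $A_{k-1}$, and put $\mu_k=\max(\alpha_k,\beta_k)$. The chain $\{k\}\subseteq H_{k-1}$ exposes all of $A_{k-1}$ and $\alpha_k$ bits of $A_k$. The chain $\{k\}\subseteq H_k$ exposes all of $A_k$ and $\beta_k$ bits of $A_{k-1}$. Hence
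\begin{equation}\label{eq:mid}
M-|X_k|\ge T+\mu_k,\qquad k\in[3,n-2].
\end{equation}
Each $|X_k|$, $k\in[n]$, occurs exactly once in the $n-2$ inequalities \eqref{eq:ends} and \eqref{eq:mid}. Their sum is
\begin{equation}\label{eq:sum}
(n-3)M\ge(n-2)T+\sum_{k=3}^{n-2}\mu_k .
\end{equation}

Every bit of $A_k$ is assigned to node $k$ or node $k+1$. So $\mu_k+\mu_{k+1}\ge\alpha_k+\beta_{k+1}\ge T$ for $k\in[3,n-3]$. Also, node $k$ must gain at least $r\tau=(n-1)\tau$ bits, so $\mu_k\ge(n-1)\tau/2$. Group the $n-4$ terms $\mu_k$ into consecutive pairs, with one term left over if $n$ is odd. Their sum is at least $(n-4)T/2$ for even $n$, and at least $(n-5)T/2+(n-1)\tau/2$ for odd $n$. Both values equal $(n-5)T/2+\floor{n/2}\tau$. By \eqref{eq:sum} and \eqref{eq:s2}, we get $M\ge\Lambda T$.

\subsubsection{$s=1$}
The set $\{k\}$ exposes $A_k$, so $M-|X_k|\ge T$ for every $k\in[n]$. Summing gives $(n-1)M\ge nT$, which is the bound of \cite{KLN}. This completes the proof of Theorem~\ref{thm:main}. \hfill$\blacksquare$

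\section{Comparisons with Earlier Bounds}\label{sec:comp}

\subsection{Advantage over the Earlier Schemes}

For $r=3$ and $K\ge5$ we have $\Lold=\Lambda=2$, so the scheme of \cite{VCKK} is optimal. For every $r\ge4$, both terms of \eqref{eq:old} exceed $\Lambda$. The second term exceeds $\frac r2+\frac{s}{2n}$, which is at least $\Lambda$. If $s\ge2$, the first term satisfies $2rs/n>\min(r,s)\ge\Lambda$. If $s=1$, it equals $2>\Lambda$.

If $K\to\infty$ and $r/K\to\rho\in(0,1)$, then \eqref{eq:old} and \eqref{eq:main} give
\[
\frac{\Lold}{\Lambda}\longrightarrow
\frac{\min\bigl(4\rho(1-\rho),\ \rho+\rho^2/2\bigr)}{\min(\rho,1-\rho)} .
\]
For $\rho\ge2/3$ the limit is $4\rho$, which approaches $4$ as $\rho\to1$. Table~\ref{tab} lists the values for $K=15$.

\begin{table}[ht]
\centering
\caption{Node-removal loads for $K=15$, to two decimals}
\label{tab}
\begin{tabular}{l|cccccccccccc}
\hline
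$r$ & 3&4&5&6&7&8&9&10&11&12&13&14\\
\hline
$\Lold$ \cite{VCKK} &2.00&2.54&3.14&3.75&4.43&5.11&5.86&6.61&6.29&5.14&3.71&2.00\\
$\Lambda$ &2.00&2.39&2.86&3.32&3.79&4.00&3.50&3.00&2.50&2.00&1.55&1.08\\
$\Lbal$ &2.00&2.29&2.71&3.21&3.75&4.00&3.50&3.00&2.50&2.00&1.55&1.08\\
\hline
\end{tabular}
\end{table}

\subsection{The Earlier Lower Bounds}

For $r\le K/2$, the bound $\frac r2+\frac{s}{2n}$ for cyclic targets is due to \cite[Theorem~2]{VCKK}. It was derived there under the assumption that the survivors request only bits of the removed node. Section~\ref{sec:conv} shows that this assumption is unnecessary.

For $r\ge(K+1)/2$, \cite[Theorem~3]{VCKK} states that the load is at least $rs/n$. However,
\[
\frac{rs}{n}-\frac{s+1}{2}=\frac{(s-1)(r-s-1)}{2n},
\]
so Scheme H has a smaller load whenever $(K+1)/2<r\le K-3$. The scheme meets the assumptions made in \cite{VCKK}: its target is cyclic in the natural order, and only bits of the removed node are requested. The first example of Section~\ref{sub:ex} is an explicit counterexample, with load $2$ against the stated bound $15/7$.

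The error lies in \cite[Lemma~5]{VCKK}, which asserts that the demands contain large disjoint subsets. In our example, that lemma would imply that the union of the demands of nodes $1,2,3$ and the union of the demands of nodes $5,6,7$ have sizes summing to at least $30T/7$. In fact, the first union lies in $P_1|Q_1|Q_2|Q_3$ and the second lies in $P_3|P_4|P_5|Q_5$, so the sum is at most $4T$. The reason is that one spare bit can count toward the demands of several nodes. The factor-$2$ guarantee in \cite[Theorem~1]{VCKK} rests on this lemma and also fails, as Table~\ref{tab} shows for $10\le r\le13$. The achievability and node-addition results of \cite{VCKK} are unaffected.

\section{Conclusion}\label{sec:concl}

We have determined the exact number of bits needed to rebalance a cyclic database after the removal of one node, both for cyclic targets and for arbitrary balanced targets. XOR-based schemes attain these numbers for every segment size divisible by $K-1$. Two questions remain open.
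\begin{itemize}
\item What is the optimal load when several nodes are removed at once? It may depend on their positions on the ring.
\item Most of our schemes use only two senders. How does the optimum change if the number of bits sent by each node is limited?
\end{itemize}

\appendix[Proof of Lemma~\ref{lem:ex}]

Let the string be $c_1,\dots,c_\nu$. We will choose vectors $v_1,\dots,v_\nu\in\F_2^M$. Write $V(a,b]$ for the span of $\{v_j:a<j\le b\}$, and put
\[
U_t=V(\ell_t,h_t],\qquad Z_t=U_1\cap\dots\cap U_t,\qquad z_t=\dim Z_t .
\]
The aim is to make any $M$ or fewer consecutive vectors independent and to make $Z_p=\{0\}$.

\smallskip
\emph{1) Choice of the vectors.} The space $Z_t$ is determined by $v_1,\dots,v_{h_t}$. For $t\in[p-1]$, put $a_t=h_{t+1}-M+z_t$. By (i) and $z_t\le M$,
\begin{equation}\label{eq:at}
\ell_t+z_t\le a_t\le h_{t+1}.
\end{equation}
Choose $v_1,v_2,\dots$ in order, subject to two rules.
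\begin{enumerate}
\item[(R1)] $v_j\notin V(\max(0,j-M),\,j-1]$.
\item[(R2)] If $\max(h_t,a_t)<j\le h_{t+1}$ for some $t\in[p-1]$, then $v_j\notin Z_t+V(a_t,j-1]$.
\end{enumerate}
For each $j$, rule (R2) applies to at most one $t$. The subspace in (R1) has dimension at most $M-1$. The subspace in (R2) has dimension at most $z_t+h_{t+1}-1-a_t=M-1$. Both contain $0$, so their union has at most $2^M-1$ elements, and a valid $v_j$ exists. By (R1), any $M$ or fewer consecutive vectors are independent. In particular, $\dim U_t=|J_t|$.

\smallskip
\emph{2) Proof that $Z_p=\{0\}$.} We show by induction on $t$ that, if $Z_t\ne\{0\}$, then
\begin{equation}\label{eq:inv}
z_t=\sum_{i=1}^t|J_i|-(t-1)M\qquad\text{and}\qquad Z_t\cap V(\ell_t+z_t,h_t]=\{0\}.
\end{equation}
For $t=1$ we have $z_1=|J_1|$, and the interval $(\ell_1+z_1,h_1]$ is empty.

Suppose that $Z_{t+1}\ne\{0\}$. Then $Z_t\ne\{0\}$, so \eqref{eq:inv} holds for $t$. By \eqref{eq:at}, \eqref{eq:inv} and (R1), the vectors $v_j$ with $a_t<j\le h_t$ are independent modulo $Z_t$. Rule (R2) extends this to all $v_j$ with $a_t<j\le h_{t+1}$. There are $M-z_t$ such vectors, so
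\[
\F_2^M=Z_t\oplus V(a_t,h_{t+1}]\qquad\text{(a direct sum)}.
\]
If $\ell_{t+1}\ge a_t$, then $U_{t+1}\subseteq V(a_t,h_{t+1}]$, which would force $Z_{t+1}=\{0\}$. Hence $\ell_{t+1}<a_t$. It follows that $U_{t+1}\supseteq V(a_t,h_{t+1}]$ and $Z_t+U_{t+1}=\F_2^M$. Therefore
\[
z_{t+1}=z_t+|J_{t+1}|-M=a_t-\ell_{t+1}.
\]
This gives the first part of \eqref{eq:inv} for $t+1$. The second part holds because $\ell_{t+1}+z_{t+1}=a_t$ and $Z_{t+1}\subseteq Z_t$. The induction is complete. If $Z_p$ were nonzero, then \eqref{eq:inv} and (ii) would give $z_p\le0$, which is impossible.

\smallskip
\emph{3) Encoding and decoding.} Let $U_t^\perp$ be the space of linear functionals on $\F_2^M$ that vanish on $U_t$. The sum $U_1^\perp+\dots+U_p^\perp=Z_p^\perp$ is the whole dual space. So the dual space has a basis $\lambda_1,\dots,\lambda_M$ in which each $\lambda_m$ lies in some $U_{t(m)}^\perp$. Put $Y=\sum_j c_jv_j$. For each $m\in[M]$, sender $t(m)$ broadcasts the bit
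\[
\lambda_m(Y)=\sum_{j\notin J_{t(m)}}c_j\,\lambda_m(v_j),
\]
which is an XOR of bits outside its window. These $M$ bits determine $Y$. A node with window $J$ subtracts the terms that it knows and obtains $\sum_{j\in J}c_jv_j$. The vectors $v_j$, $j\in J$, are independent, so the node recovers its missing bits. \hfill$\blacksquare$

\end{document}
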